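\documentclass[11pt,a4paper]{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{nota}[theorem]{Notation}
\newtheorem{assum}[theorem]{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\diam}{diam}

\title{Exact convergence and the sharp rate of twofold adaptive discretization for T-optimal designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When two models compete to describe a process, a T-optimal design specifies the experiments that separate them best. The 2-ADAPT-MD algorithm of Mogalle, Seufert, Schwientek, Bortz and K\"ufer computes such designs in two nested loops. Its authors proved that, if the inner loop reaches accuracy $\varepsilon$, a subsequence of the iterates converges to a $2\sqrt{K\varepsilon}$-T-optimal design, where $K$ is a curvature bound.

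We show that this error term can be replaced by zero. For the same algorithm and under the same curvature bound, the optimality gap vanishes along the whole sequence, and the inner loop need not reach any prescribed accuracy. For smooth models with a polytope of parameters and non-degenerate least-squares fits, at most $C/\eta$ iterates have a gap above $\eta$, where $C$ does not depend on the design space. A construction based on the Hilbert curve shows that this order is optimal for every fixed inner tolerance and every number $d\geq5$ of parameters. Without any curvature bound or uniqueness of the fits, the limiting gap is at most $\varepsilon$, which is also sharp.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

The same set of measurements can often be explained by more than one mathematical model. Two rate laws for a chemical reaction, say, may agree on all available data and still make different predictions elsewhere. Further experiments are then needed, and their cost makes it important to choose them well. This task is known as \textit{model discrimination}.

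The \textit{T-criterion} rates an experimental design by the lack of fit that remains after one model has been fitted to the other. Every evaluation of the criterion is thus an optimization problem of its own. Even the best weights for a finite list of experiments have to be found by an inner iteration, and this iteration is stopped early in practice. In this article we ask how much is lost by doing so.

\subsection{Literature}

The T-criterion is due to Atkinson and Fedorov \cite{AF}, who optimized it by moving weight to one point at a time. Aletti et al.\ \cite{AMT} studied the convergence of this method for the more general KL-criterion. Duarte et al.\ \cite{DWA} treated the problem as a semi-infinite program. Dette et al.\ \cite{DMG} alternate between enlarging a finite set of design points and optimizing the weights on it. Their convergence theorem assumes optimal weights.

The work closest to ours is that of Mogalle et al.\ \cite{M}. Their 2-ADAPT-MD algorithm computes the weights by a sub-routine, DISC-MD, which applies the method of Blankenship and Falk \cite{BF}. Their main result \cite[Theorem~14]{M} allows for inexact weights: if every call of DISC-MD returns a regular design that is $\varepsilon$-T-optimal on the current finite set, then a subsequence converges to a $2\sqrt{K\varepsilon}$-T-optimal design. The theorem gives no rate.

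Rates are known for related methods. For smooth criteria of the information matrix, Schmid et al.\ \cite{SSB} proved that adaptive discretization converges at the rate $O(1/n)$, and linearly if the criterion is strongly convex and the design space is finite. Convergence under constraints is treated in \cite{SSSSK}. Oustry and Cerulli \cite{OC} obtained the rate $O(1/n)$ for the Blankenship--Falk method with a strongly convex objective and inexact separation. These rates are closely related to those of the Frank--Wolfe method, see Jaggi \cite{J}. In such analyses the quality of the weights is imposed from outside, by an exact solve, by tolerances, or by comparison with a standard step. The weights returned by a truncated call of DISC-MD come with no such guarantee.

The double oracle method \cite{MGB} also grows two finite sets, and Adam et al.\ \cite{AHKK} proved its convergence for continuous games. It chooses the new point against the mixture of parameters given by the dual linear program. In contrast, 2-ADAPT-MD chooses it against a single new least-squares fit. A different scheme that avoids accurate inner solves, for saddle-point problems with a low-dimensional block, was recently given by Fomin and Gasnikov \cite{FG}.

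Our proofs use the compactness argument of \cite{BF} and the line-search estimate found in \cite{J,M}. The counting argument in Lemma~\ref{lem:level} resembles the analysis of the cluster problem in branch-and-bound methods \cite{DK}. Classical lower bounds of order about $1/n$ for Frank--Wolfe methods let the dimension grow with $n$ \cite{J}, or concern steps that do not re-optimize the weights \cite{CC}. Ours holds in a fixed dimension, although all weights are recomputed in every iteration. It uses the locality of the Hilbert curve \cite{GL}.

\subsection{Outline}

Section~\ref{sec:prelim} collects notation and assumptions, and Section~\ref{sec:alg} recalls the algorithm, which we do not modify. Section~\ref{sec:conv} first treats the inner and then the outer loop. Theorem~\ref{thm:conv} replaces the error $2\sqrt{K\varepsilon}$ by zero for every inner stopping rule. Theorem~\ref{thm:rate} gives the rate $O(1/n)$ under second-order assumptions, and Corollary~\ref{cor:work} bounds the work of both loops together. In Section~\ref{sec:ex} we show by two examples that the convergence theorem and the rate are sharp. The appendix gives sufficient conditions for our growth assumption.

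\section{Preliminaries}
\label{sec:prelim}

\subsection{Designs and Models}

Let $\X\subset\R^{d_x}$ be the design space and $\Theta\subset\R^d$ the parameter space. We compare a fixed model $f_1:\X\to\R^{d_y}$ with an alternative $f_2:\X\times\Theta\to\R^{d_y}$ through
\[
\varphi(x,\theta):=\|f_1(x)-f_2(x,\theta)\|^2 .
\]
Norms without a subscript are Euclidean. A \textit{design} on a compact set $Y\subseteq\X$ is a probability measure on $Y$. We write $\Xi(Y)$ for the set of these designs and $\xi_x$ for the unit mass at $x$. The following assumptions of \cite{M} are in force throughout.

\begin{assum}[Basic Assumptions]\leavevmode
\begin{itemize}
\item[(M1)] The set $\X$ is non-empty and compact.
\item[(M2)] The models $f_1$ and $f_2$ are continuous.
\item[(M3)] The set $\Theta$ is non-empty, compact and convex.
\end{itemize}
\end{assum}

\subsection{The T-Criterion}

\begin{defi}[T-Criterion, Fits and Gap]
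For a design $\xi$ let
\[
T(\xi,\theta):=\int_\X\varphi(x,\theta)\,\xi(dx),\qquad
T(\xi):=\min_{\theta\in\Theta}T(\xi,\theta),\qquad
T^*:=\max_{\xi\in\Xi(\X)}T(\xi).
\]
The design is \textit{T-optimal} if $T(\xi)=T^*$. A minimizer $\hat\theta$ of $T(\xi,\cdot)$ is a \textit{fit} of $\xi$, and $\xi$ is \textit{regular} if it has only one fit. The \textit{gap on $Y$} of a design $\xi$ with a chosen fit $\hat\theta$ is
\[
\max_{x\in Y}\varphi(x,\hat\theta)-T(\xi).
\]
If it is at most $\varepsilon$, we call $\xi$ \textit{$\varepsilon$-T-optimal on $Y$}. We omit $Y$ if $Y=\X$.
\end{defi}

For regular designs this is the notion used in \cite{M}. Since $T^*\leq\max_{x\in\X}\varphi(x,\theta)$ for every $\theta$, the gap is an upper bound for $T^*-T(\xi)$.

The set $\Xi(\X)$ is compact and metrizable in the weak topology. As $\varphi$ is uniformly continuous, $T(\xi,\theta)$ is jointly continuous. Hence $T(\xi)$ is continuous, and if $\xi_k\to\xi$, then every accumulation point of fits of the $\xi_k$ is a fit of $\xi$. We will need one direction of the classical equivalence theorem.

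\begin{lem}[First-Order Condition]
\label{lem:first}
Let $\xi$ be regular with fit $\hat\theta$, and let $x\in\X$. If $T((1-\alpha)\xi+\alpha\xi_x)\leq T(\xi)$ for all $\alpha\in(0,1]$, then $\varphi(x,\hat\theta)\leq T(\xi)$.
\end{lem}
\begin{proof}
Let $\theta_\alpha$ be a fit of $(1-\alpha)\xi+\alpha\xi_x$. Then
\[
(1-\alpha)T(\xi)+\alpha\varphi(x,\theta_\alpha)\leq T((1-\alpha)\xi+\alpha\xi_x)\leq T(\xi),
\]
so $\varphi(x,\theta_\alpha)\leq T(\xi)$. By regularity, $\theta_\alpha\to\hat\theta$ as $\alpha\to0$.
\end{proof}

The next assumptions are used for the rate only.

\begin{assum}[Smoothness and Growth]
There are constants $L\geq1$ and $\mu,\rho\in(0,1]$ with the following properties.
\begin{itemize}
\item[(M4)] The set $\Theta$ is a polytope, for instance a box. For every $x\in\X$, the function $\varphi(x,\cdot)$ is differentiable with an $L$-Lipschitz gradient on $\Theta$. Moreover, $\varphi\leq L$ and $\|\nabla_\theta\varphi\|\leq L$ on $\X\times\Theta$.
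\item[(M5)] If $T(\xi)\geq T^*-2\rho$ and $\hat\theta$ is a fit of $\xi$, then
\[
T(\xi,\theta)\geq T(\xi)+\mu\|\theta-\hat\theta\|^2\qquad\text{for all }\theta\in\Theta.
\]
\end{itemize}
\end{assum}

We assume neither convexity in $\theta$ nor smoothness in $x$, and the T-optimal design need not be unique. For twice continuously differentiable models, (M5) holds whenever each T-optimal design has a unique fit at which the least-squares Hessian is positive definite. Under a condition on the gradients, it also follows from the curvature bound of \cite{M}. Both facts are proved in Appendix~\ref{app}.

\begin{lem}[Ascent]
\label{lem:ascent}
Assume (M4) and (M5), and put $K_0:=L^2/\mu$. Let $\xi$ be a design with $T(\xi)\geq T^*-2\rho$ and fit $\hat\theta$. If $\psi:=\varphi(x,\hat\theta)-T(\xi)\geq0$, then some convex combination $\xi'$ of $\xi$ and $\xi_x$ satisfies $T(\xi')\geq T(\xi)+\psi^2/(4K_0)$.
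\end{lem}
\begin{proof}
Put $\alpha:=\psi/(2K_0)\leq1/2$ and $\xi':=(1-\alpha)\xi+\alpha\xi_x$. For $\theta\in\Theta$ and $r:=\|\theta-\hat\theta\|$,
\begin{align*}
T(\xi',\theta)&\geq(1-\alpha)\big(T(\xi)+\mu r^2\big)+\alpha\big(\varphi(x,\hat\theta)-Lr\big)\\
&\geq T(\xi)+\alpha\psi+\tfrac{\mu}{2}r^2-\alpha Lr
\;\geq\; T(\xi)+\alpha\psi-K_0\alpha^2 .
\end{align*}
The right-hand side equals $T(\xi)+\psi^2/(4K_0)$.
\end{proof}

\section{The 2-ADAPT-MD Algorithm}
\label{sec:alg}

We recall Algorithms 1 and 2 of \cite{M}. They maintain a finite set of design points and a finite set $\dot\Theta\subseteq\Theta$ of \textit{stored} parameters. Both sets are non-empty at the start. As in the analysis of \cite{M}, each linear program, least-squares problem and search over $\X$ is solved to global optimality.

\subsection{The DISC-MD Sub-Routine}

The sub-routine receives a finite set $\X_n\subseteq\X$. A \textit{pass} consists of two steps.
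\begin{enumerate}
\item Compute a solution $\xi$ of the linear program
\begin{equation}
\label{eq:LP}
\max_{\xi\in\Xi(\X_n)}\ \min_{\theta\in\dot\Theta}\ T(\xi,\theta).
\end{equation}
\item Compute a fit of $\xi$ and add it to $\dot\Theta$.
\end{enumerate}
DISC-MD carries out one or more passes and returns the design of the last one. Natural rules are to stop as soon as
\begin{itemize}
\item[(S1)] the design is $\varepsilon$-T-optimal on $\X_n$, or
\item[(S2)] the optimal value found in step 1 exceeds $T(\xi)$ by at most $\varepsilon$.
\end{itemize}
One may also limit the number of passes, as the implementation in \cite{M} does. Unless stated otherwise, we allow any rule under which each call terminates. In particular, a single pass per call is allowed.

\subsection{The Outer Loop}

Starting from $\X_0$, iteration $n=0,1,2,\dots$ proceeds as follows.
\begin{enumerate}
\item Call DISC-MD on $\X_n$ with the current set $\dot\Theta$, and let $\xi_n$ be the returned design.
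\item Compute a fit $\theta_n$ of $\xi_n$ and add it to $\dot\Theta$.
\item Choose $x_n\in\argmax_{x\in\X}\varphi(x,\theta_n)$ and put $\X_{n+1}:=\X_n\cup\{x_n\}$.
\end{enumerate}
We study the infinite sequence obtained without an outer stopping test. Note that $\dot\Theta$ is handed from one call to the next. The convergence proof in \cite{M} does not use this feature of the algorithm. Our improvement rests on it.

\begin{nota}
We write
\[
v_n:=\max_{\xi\in\Xi(\X_n)}T(\xi),\qquad
g_n:=\max_{x\in\X}\varphi(x,\theta_n)-T(\xi_n).
\]
A pass $p$ belongs to an iteration $n(p)$ and produces a design $\xi^p$ with a stored fit $\theta^p$. Its \textit{defect} is $e^p:=v_{n(p)}-T(\xi^p)\geq0$. The defect of the last pass of iteration $n$ is $e_n:=v_n-T(\xi_n)$.
\end{nota}

The sequence $(v_n)$ is non-decreasing, and
\begin{equation}
\label{eq:basic}
0\leq T^*-v_n\leq T^*-T(\xi_n)\leq g_n .
\end{equation}
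The constant $K$ of \cite[Theorem~14]{M} bounds the remainder in the first-order expansion of $T$. It enters the proof given there through the \textit{curvature bound}
\begin{equation}
\label{eq:K}
T((1-\alpha)\xi+\alpha\xi_x)\geq T(\xi)+\alpha\big(\varphi(x,\hat\theta)-T(\xi)\big)-K\alpha^2
\qquad\text{for all }\alpha\in[0,1],
\end{equation}
applied to $(\xi,\hat\theta,x)=(\xi_n,\theta_n,x_n)$. We may always take $K>0$.

\section{Convergence}
\label{sec:conv}

\subsection{Convergence of the DISC-MD Passes}

We consider the passes of all calls as a single sequence. The stored parameters then force the defects to zero, wherever the calls are cut off.

\begin{nota}
Let $D(\theta,\theta'):=\max_{x\in\X}|\varphi(x,\theta)-\varphi(x,\theta')|$. For $s>0$, let $P(s)$ be the largest number of points of $\Theta$ whose mutual $D$-distances exceed $s$.
\end{nota}

By compactness and uniform continuity, $P(s)$ is finite. Comparing volumes shows that a ball of radius $R$ in $\R^d$ contains at most $(1+2R/r)^d$ points with mutual distances at least $r$. Under (M4) we therefore have
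\begin{equation}
\label{eq:P}
P(s)\leq\big(1+2L\diam(\Theta)/s\big)^d .
\end{equation}

\begin{lem}[Vanishing Defects]
\label{lem:defect}
If the pass $q$ precedes the pass $p$, in the same call or an earlier one, then
\begin{equation}
\label{eq:key}
e^p\leq T(\xi^p,\theta^q)-T(\xi^p,\theta^p).
\end{equation}
Consequently, for every $s>0$, at most $P(s)$ passes have a defect larger than $s$.
\end{lem}
\begin{proof}
Since $\dot\Theta\subseteq\Theta$, the optimal value of \eqref{eq:LP} in pass $p$ is at least $v_{n(p)}$. It is attained by $\xi^p$, and $\theta^q$ is stored at that time. Hence $v_{n(p)}\leq T(\xi^p,\theta^q)$. Subtracting $T(\xi^p)=T(\xi^p,\theta^p)$ gives \eqref{eq:key}. The right-hand side of \eqref{eq:key} is at most $D(\theta^p,\theta^q)$. So the fits of the passes with a defect larger than $s$ have mutual $D$-distances larger than $s$.
\end{proof}

This count involves all of $\Theta$, and it would lead to a rate whose exponent depends on $d$. The next lemma localizes it. A defect of size $s$ keeps the new fit at a distance of order $\sqrt s$ from the earlier fits, but it also places the fit within a distance of the same order from the fit of the optimal weights.

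\begin{lem}[Defects at a Fixed Level]
\label{lem:level}
Assume (M4) and (M5). Let $\Phi$ be the number of non-empty faces of $\Theta$, including $\Theta$ itself, and put $C_1:=\Phi\,(1+\sqrt{6L/\mu})^d$. For every $s>0$ and every interval $J$ of length $s$, at most $C_1$ passes $p$ satisfy
\[
v_{n(p)}\in J,\qquad v_{n(p)}\geq T^*-\rho,\qquad s<e^p\leq\min\{2s,\rho\}.
\]
\end{lem}
\begin{proof}
Take a non-empty finite set of such passes, and let $m$ be the largest of their indices $n(p)$. Let $\zeta$ maximize $T$ on $\Xi(\X_m)$. Since $T(\zeta)=v_m\geq T^*-\rho$, this design is regular by (M5). By Lemma~\ref{lem:first}, its fit $\vartheta$ satisfies $\varphi(x,\vartheta)\leq v_m$ for all $x\in\X_m$.

Each of our designs $\xi^p$ is supported on $\X_m$ and has $T(\xi^p)\geq T^*-2\rho$. Thus (M5) gives
\[
T(\xi^p)+\mu\|\theta^p-\vartheta\|^2\leq T(\xi^p,\vartheta)\leq v_m\leq v_{n(p)}+s\leq T(\xi^p)+3s .
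\]
So all the fits $\theta^p$ lie in the ball of radius $\sqrt{3s/\mu}$ around $\vartheta$.

Every fit lies in the relative interior of exactly one face of $\Theta$. Suppose that this face is the same for two of our passes, with $q$ preceding $p$. As $\theta^p$ minimizes $T(\xi^p,\cdot)$, the derivative of this function at $\theta^p$ in the direction $\theta^q-\theta^p$ vanishes. By \eqref{eq:key} and (M4),
\[
s<e^p\leq\tfrac L2\|\theta^q-\theta^p\|^2 .
\]
The fits belonging to one face are therefore more than $\sqrt{2s/L}$ apart. By the volume bound there are at most $(1+\sqrt{6L/\mu})^d$ of them.
\end{proof}

\subsection{Convergence of the 2-ADAPT-MD Algorithm}

We can now prove convergence. Only the last part of the theorem asks for any accuracy of the sub-routine.

\begin{theorem}[Exact Convergence of 2-ADAPT-MD]
\label{thm:conv}
Assume (M1)--(M3), and let the stopping rule of DISC-MD be arbitrary.
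\begin{itemize}
\item[(a)] If the curvature bound \eqref{eq:K} holds for all $(\xi_n,\theta_n,x_n)$, then $g_n\to0$.
\item[(b)] If a subsequence of $(\xi_n)$ converges to a regular design, then $g_n\to0$ along this subsequence.
\end{itemize}
In both cases $T(\xi_n)\to T^*$ along the whole sequence, and every accumulation point of $(\xi_n)$ is T-optimal.
\begin{itemize}
\item[(c)] If every $\xi_n$, with the fit $\theta_n$, is $\varepsilon$-T-optimal on $\X_n$, then $\limsup_n g_n\leq\varepsilon$. This requires neither regularity nor a curvature bound.
\end{itemize}
\end{theorem}
\begin{proof}
Let $v_\infty:=\lim_n v_n$. Lemma~\ref{lem:defect} gives $e_n\to0$, so $T(\xi_n)\to v_\infty$.

(a) Let $0<\eta\leq2K$ and suppose that $g_n>\eta$. Convex combinations of $\xi_n$ and $\xi_{x_n}$ are designs on $\X_{n+1}$. So \eqref{eq:K} with $\alpha=\eta/(2K)$ yields
\[
(v_{n+1}-v_n)+e_n=v_{n+1}-T(\xi_n)\geq\frac{\eta^2}{4K}.
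\]
The left-hand side tends to zero, so this happens for only finitely many $n$.

(b) Let $\xi_{n_j}\to\hat\xi$, where $\hat\xi$ is regular with fit $\hat\theta$. Then $T(\hat\xi)=v_\infty$ and $\theta_{n_j}\to\hat\theta$. Fix $x\in\bigcup_n\X_n$ and $\alpha\in(0,1]$. For large $j$, the design $(1-\alpha)\xi_{n_j}+\alpha\xi_x$ is supported on $\X_{n_j}$. Passing to the limit, we get
\[
T((1-\alpha)\hat\xi+\alpha\xi_x)\leq v_\infty=T(\hat\xi).
\]
Lemma~\ref{lem:first} shows that $\varphi(x,\hat\theta)\leq v_\infty$. This applies to each of the points $x_{n_j}$, and so
\[
g_{n_j}=\varphi(x_{n_j},\theta_{n_j})-T(\xi_{n_j})\leq v_\infty+D(\theta_{n_j},\hat\theta)-T(\xi_{n_j})\longrightarrow0 .
\]

In both cases \eqref{eq:basic} implies $v_\infty=T^*$. The claim about accumulation points follows from the continuity of $T$.

(c) Let $i<n$. Since $x_i$ maximizes $\varphi(\cdot,\theta_i)$ and belongs to $\X_n$,
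\begin{align*}
\max_{x\in\X}\varphi(x,\theta_n)&\leq\varphi(x_i,\theta_i)+D(\theta_i,\theta_n)\\
&\leq\varphi(x_i,\theta_n)+2D(\theta_i,\theta_n)
\leq T(\xi_n)+\varepsilon+2D(\theta_i,\theta_n).
\end{align*}
Thus $g_n>\varepsilon+2s$ forces $D(\theta_i,\theta_n)>s$ for all $i<n$. It follows that
\begin{equation}
\label{eq:floor}
\#\{n: g_n>\varepsilon+2s\}\leq P(s)\qquad\text{for all }s>0,
\end{equation}
which proves the claim.
\end{proof}

A regular T-optimal design has gap zero by Lemma~\ref{lem:first}. Hence \cite[Theorem~14]{M} holds with $0$ in place of $2\sqrt{K\varepsilon}$, and its hypothesis on the accuracy of DISC-MD can be dropped.

\subsection{Rate of Convergence}

Assumption (M5) concerns only designs with $T(\xi)\geq T^*-2\rho$. The algorithm has to reach this region, either by its initial set or by a fixed moderate tolerance.

\begin{theorem}[Rate of 2-ADAPT-MD]
\label{thm:rate}
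Assume (M1)--(M5) and one of the following conditions:
\begin{itemize}
\item[(i)] $v_0\geq T^*-\rho$, with an arbitrary stopping rule for DISC-MD;
\item[(ii)] every $\xi_n$, with the fit $\theta_n$, is $(\rho/2)$-T-optimal on $\X_n$, with an arbitrary set $\X_0$.
\end{itemize}
Then there is a constant $C$, depending only on $L$, $\mu$, $\rho$ and $\Theta$, such that
\[
\#\{n\geq0: g_n>\eta\}\leq\frac C\eta\qquad\text{for all }\eta>0 .
\]
In particular, $T^*-\max_{j\leq n}T(\xi_j)\leq\min_{j\leq n}g_j\leq C/n$ for all $n\geq1$.
\end{theorem}
\begin{proof}
Since $g_n\leq L$, we may assume $\eta<L$. We first discard a bounded number of iterations and then count the others according to the size of their gap.

Call $n$ \textit{exceptional} if $v_n<T^*-\rho$ or $e_n>\rho$. The first inequality never holds under (i). Under (ii) it implies $g_n>\rho$, so by \eqref{eq:floor} it holds at most $P(\rho/4)$ times. The second holds at most $P(\rho)$ times by Lemma~\ref{lem:defect}. By \eqref{eq:P}, the number of exceptional indices is at most
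\[
C_0:=2\big(1+8L\diam(\Theta)/\rho\big)^d .
\]

Fix $\gamma\in(0,L)$, and let $I_\gamma$ be the set of non-exceptional $n$ with $\gamma<g_n\leq2\gamma$. Put $s:=\gamma^2/(8K_0)<1$. For $n\in I_\gamma$, inequality \eqref{eq:basic} and Lemma~\ref{lem:ascent} give
\begin{equation}
\label{eq:class}
v_n\in[T^*-2\gamma,T^*]\qquad\text{and}\qquad(v_{n+1}-v_n)+e_n\geq\frac{g_n^2}{4K_0}>2s .
\end{equation}
If $e_n\leq s$, then $v_{n+1}-v_n>s$. As $(v_n)$ is non-decreasing and bounded by $T^*$, at most $2\gamma/s$ elements of $I_\gamma$ are of this kind.

Every other $n\in I_\gamma$ satisfies $2^ks<e_n\leq\min\{2^{k+1}s,\rho\}$ for an integer $k\geq0$ with $2^ks<1$. The number of such $k$ is at most $1+\log_2(1/s)\leq2/\sqrt s$. For each $k$, we cover the interval in \eqref{eq:class} by at most $1+2\gamma/(2^ks)$ intervals of length $2^ks$ and apply Lemma~\ref{lem:level} to each of them. Altogether,
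\[
|I_\gamma|\leq\frac{2\gamma}s+C_1\Big(\frac2{\sqrt s}+\frac{4\gamma}s\Big)\leq\frac{54\,C_1K_0}{\gamma},
\]
where we used $\gamma/s=8K_0/\gamma$ and $2/\sqrt s\leq6K_0/\gamma$. Summing over the values $\gamma=2^j\eta<L$ with $j\geq0$ proves the bound with $C:=C_0L+108\,C_1K_0$.

For the last claim take $\eta=C/n$. At most $n$ of the $n+1$ gaps $g_0,\dots,g_n$ exceed this number.
\end{proof}

The theorem counts outer iterations. Under condition (i) we can also count the passes. This shows at the same time that the inner accuracy assumed in \cite{M} is reached.

\begin{cor}[Total Work]
\label{cor:work}
Assume (M1)--(M5) and $v_0\geq T^*-\rho$. Let DISC-MD use the rule (S1) with $\varepsilon\in(0,1]$. Then every call terminates. Over the entire infinite run, at most $C'/\varepsilon$ passes fail the test (S1), where $C'$ depends only on $L$, $\mu$, $\rho$ and $\Theta$. In particular, an $\eta$-T-optimal design is found within $1+C/\eta+C'/\varepsilon$ passes.
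\end{cor}
\begin{proof}
At most $P(\rho)$ passes have a defect larger than $\rho$. If any other pass $p$ fails (S1), we apply Lemma~\ref{lem:ascent} with a point of $\X_{n(p)}$ at which the test fails. This gives $e^p>s_0:=\varepsilon^2/(4K_0)$. Hence
\begin{equation}
\label{eq:dyadic}
s<e^p\leq\min\{2s,\rho\}
\end{equation}
for one of the finitely many numbers $s=2^ks_0<1$ with $k\geq0$. The value $v_{n(p)}$ is constant during a call, so every call terminates by Lemma~\ref{lem:level}.

Fix one of these numbers $s$. By Theorem~\ref{thm:rate} and \eqref{eq:basic}, at most $C/\sqrt s$ indices satisfy $v_n<T^*-\sqrt s$. The remaining values $v_n$ lie in an interval of length $\sqrt s$. So the set of all $v_n$ is covered by at most $(C+2)/\sqrt s$ intervals of length $s$. By Lemma~\ref{lem:level}, at most $C_1(C+2)/\sqrt s$ passes satisfy \eqref{eq:dyadic}. Summing over $k$, we find at most $P(\rho)+8C_1(C+2)\sqrt{K_0}/\varepsilon$ failing passes. Finally, each call contains exactly one pass that does not fail.
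\end{proof}

\begin{rem}[Other Distances and Inexact Search]
The proofs use only the stated properties of the non-negative function $\varphi$. They apply equally if $\varphi$ is a Kullback--Leibler divergence with these properties.

The search over $\X$ can also be relaxed. Suppose that $x_n$ only satisfies $\varphi(x_n,\theta_n)-T(\xi_n)\geq\beta g_n$ for a fixed $\beta\in(0,1]$. Then Theorem~\ref{thm:conv}(a) remains true, with $\beta\eta$ in place of $\eta$ in the choice of $\alpha$ and in the resulting estimate. Theorem~\ref{thm:rate} remains true under (i), with $K_0/\beta^2$ in place of $K_0$ in its proof.
\end{rem}

\section{Worst-Case Examples}
\label{sec:ex}

\subsection{A Non-Regular Design}

Our first example shows that the bound $\varepsilon$ in Theorem~\ref{thm:conv}(c) is attained. Some hypothesis such as those in (a) or (b) is therefore needed for exact convergence.

\begin{example}[Stalling at the Inner Tolerance]
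Let $0<\varepsilon'<\varepsilon$, $\X=\{1,2,3\}$, $\Theta=[0,1]$, $f_1=0$ and
\[
f_2(1,\theta)=1,\qquad f_2(2,\theta)=\sqrt{1+\varepsilon}\;\theta,\qquad f_2(3,\theta)=\sqrt{1+\varepsilon'} .
\]
Start with $\X_0=\{1,2\}$ and $\dot\Theta=\{0,1\}$. The objective of \eqref{eq:LP} equals the weight of the point $1$, so the solution is the unit mass at $1$. Every parameter is a fit of this design. If the least-squares solver returns $\theta=1$, then the gap is $\varepsilon$ both on $\X_0$ and on $\X$, and the search returns the point $2$. Neither finite set changes. Hence $g_n=\varepsilon$ and $T^*-T(\xi_n)\geq\varepsilon'$ for all $n$.
\end{example}

\subsection{A Slow Run along the Hilbert Curve}

We now show that the order $1/n$ in Theorem~\ref{thm:rate} cannot be improved, even for the objective value. Let $\Theta=[-1,1]^d$. A design point is a pair $x=(a,b)\in\R^d\times[0,1]$ with $\|a\|\leq4$. We identify it with the affine function $\ell_x(\theta)=b+\ip a\theta$. The models
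\[
f_1(x)=\Big(-\tfrac12a,\ \sqrt{5+b-\tfrac14\|a\|^2}\Big),\qquad f_2(x,\theta)=(\theta,0)
\]
give
\begin{equation}
\label{eq:model}
\varphi(x,\theta)=5+\|\theta\|^2+\ell_x(\theta)\geq1 .
\end{equation}
The smooth single-response models $f_1=0$ and $f_2=\sqrt\varphi$ give the same function. On every compact set of such points, (M1)--(M5) hold with $L=11d$ and $\mu=\rho=1$, and all designs are regular. We write $\ell_\xi:=\int\ell_x\,\xi(dx)$.

We need the following well-known property of the Hilbert curve. See \cite{GL} for better constants.

\begin{lem}[Hilbert Ordering]
\label{lem:hilbert}
If $N$ is a power of $4$, there are $z_0,\dots,z_{N-1}\in[0,1]^2$ with
\[
\frac1N\leq\|z_i-z_j\|^2\leq\frac{20\,|i-j|}N\qquad\text{for }i\neq j.
\]
\end{lem}
\begin{proof}
Divide $[0,1]^2$ into $N$ equal squares and list their centers in the order of the Hilbert curve. The lower bound is clear. For $4^l\leq N$, the list splits into blocks of $4^l$ points. Each block fills a square of side $2^l/\sqrt N$, and consecutive blocks fill squares with a common edge. Choose $l\geq0$ with $4^{l-1}<|i-j|\leq4^l$. Then $z_i$ and $z_j$ lie in the same block or in consecutive ones, so $\|z_i-z_j\|^2\leq5\cdot4^l/N\leq20|i-j|/N$.
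\end{proof}

In the construction below, two coordinates of the fit follow this ordering. Each step reaches a new location at a distance of order $1/N$, while the criterion gains only an amount of order $1/N^2$. The stored parameters cause an error of order $1/N$ in three further coordinates. This error passes the stopping test, and it directs the search to the next point of the ordering.

\begin{theorem}[Sharpness of the Rate]
\label{thm:lower}
Let $d\geq5$ and $\varepsilon>0$, and let $N\geq\max\{16,1/\varepsilon\}$ be a power of $4$. For the models \eqref{eq:model} there are a finite design space $\X$, a set $\X_0$ of five points with $v_0\geq T^*-1$, and a finite initial set $\dot\Theta$ with the following property. Every run of 2-ADAPT-MD with the inner rule (S1) or (S2) satisfies
\[
g_n\geq T^*-T(\xi_n)\geq\frac{9\cdot10^{-5}}{N}\qquad\text{for all }n<N/2 .
\]
\end{theorem}
\begin{proof}
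The proof has five parts. We define the instance, describe the intended designs, and show that the search and the linear program follow them. Then we estimate the error.

\medskip\noindent\textit{1. The instance.}
Write the first five coordinates of $\theta$ as $(u,y,t)\in\R^2\times\R^2\times\R$. The affine functions below do not depend on the other coordinates, and $(u,y,t)$ also denotes the point at which those coordinates are zero. Take the points $z_j$ of Lemma~\ref{lem:hilbert} and put
\begin{gather*}
\delta:=\frac{10^{-5}}N,\qquad c_j:=\|z_j\|^2+\frac{21j}N\in[0,23],\\
u_j:=\sqrt\delta\,z_j,\qquad h_j(u):=\delta c_j-2\ip{u_j}u .
\end{gather*}
Then $h_i(u_j)=\delta\big(21i/N+\|z_i-z_j\|^2-\|z_j\|^2\big)$. By Lemma~\ref{lem:hilbert},
\begin{equation}
\label{eq:h}
h_i(u_j)<h_j(u_j)\quad\text{for }i<j,\qquad\text{and}\qquad|h_j(u_j)|\leq21\delta .
\end{equation}
Choose $\Lambda\in[50,51]$ such that no two of the vectors $q_j:=(c_j+\Lambda,z_j)\in\R^3$ are parallel. This is possible because $z_i\neq z_j$, so that each pair excludes at most one value of $\Lambda$. We have $50\leq\|q_j\|\leq75$, and hence $m_j:=150/\|q_j\|\in[2,3]$. Choose $\tau\in(0,52\delta)$ with $(1-2\tau)\tau=\Lambda\delta$, and put $\nu:=1-2\tau>0.99$.

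The design space $\X$ consists of the four \textit{auxiliary} functions $-t\pm y^{(1)}$ and $-t\pm y^{(2)}$, where $y=(y^{(1)},y^{(2)})$, and of
\[
\ell_j(\theta):=-t+m_j\Big[h_j(u)+\tfrac18\ip{z_j}y+\nu t\Big],\qquad 0\leq j\leq N-1 .
\]
Their constant terms lie in $[0,69\delta]$ and their gradients have norm at most $4$, so they are admissible design points. The set $\X_0$ consists of $\ell_0$ and the auxiliary functions.

For $0\leq j\leq N-2$ define
\[
y_j:=8\delta\Big(2z_j+\frac{z_{j+1}}{c_{j+1}+\Lambda}\Big),\qquad\hat\theta_j:=(u_j,y_j,\tau),
\]
so that $\|y_j\|_\infty\leq17\delta$. With $r:=110\delta$ and the unit vectors $\mathbf e_k$ of $\R^d$, let
\[
S_j:=\{\hat\theta_j\pm r\mathbf e_k:1\leq k\leq d\}\subset\Theta .
\]
The initial set $\dot\Theta$ is the union of the sets $S_j$. For $i\neq j$ we have
\begin{equation}
\label{eq:sep}
\|\hat\theta_i-\hat\theta_j\|\geq\|u_i-u_j\|\geq\sqrt{\delta/N}=10^{5/2}\delta>2r .
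\end{equation}

\medskip\noindent\textit{2. The intended designs.}
Let $j\leq N-2$. The design $\zeta_j$ puts the weight $1/m_j$ on $\ell_j$. The remaining weight, which is at least $1/2$, is spread over the auxiliary functions so that the weighted sum of their $y$-gradients equals $-z_j/8-2y_j$. This is possible because the $1$-norm of this vector is at most $1/4+68\delta\leq1/2$. We obtain
\[
\ell_{\zeta_j}(\theta)=h_j(u)-2\ip{y_j}y-2\tau t=\delta c_j-2\ip{\hat\theta_j}\theta .
\]
Thus $\hat\theta_j$ is the fit of $\zeta_j$, and
\begin{equation}
\label{eq:zeta}
T(\zeta_j,\theta)=T(\zeta_j)+\|\theta-\hat\theta_j\|^2,\qquad
T(\zeta_j)=5+\frac{21\delta j}N-\|y_j\|^2-\tau^2 .
\end{equation}

\medskip\noindent\textit{3. The search.}
Inserting $\hat\theta_j$ into $\ell_i$ and using $\nu\tau=\Lambda\delta$, we find
\[
\ell_i(\hat\theta_j)+\tau
=m_i\delta\Big(c_i+\Lambda+\frac{\ip{z_i}{z_{j+1}}}{c_{j+1}+\Lambda}\Big)
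=\frac{150\,\delta}{c_{j+1}+\Lambda}\cdot\frac{\ip{q_i}{q_{j+1}}}{\|q_i\|}\geq0 .
\]
By the Cauchy--Schwarz inequality and the choice of $\Lambda$, this is maximal exactly for $i=j+1$. The maximum lies in $[150\delta,151\delta]$. The values of the auxiliary functions at $\hat\theta_j$ differ from $-\tau$ by at most $17\delta$. Hence $\ell_{j+1}$ is the unique maximizer of $\varphi(\cdot,\hat\theta_j)$ on $\X$. Moreover, $\varphi(\cdot,\hat\theta_j)$ varies by at most $168\delta$ on $\X$, so the gap of $\zeta_j$ is at most $168\delta\leq1/N$. For $j=0$ this gives $v_0\geq T^*-1$.

\medskip\noindent\textit{4. The linear program.}
We show by induction that iteration $j\leq N-2$ starts with
\[
\X_j=\X_0\cup\{\ell_1,\dots,\ell_j\},\qquad
\dot\Theta=\bigcup_iS_i\cup\{\hat\theta_0,\dots,\hat\theta_{j-1}\},
\]
and returns a design with $T(\xi_j,\cdot)=T(\zeta_j,\cdot)$. The two sets have this form for $j=0$. Suppose that they have it for some $j$.

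By \eqref{eq:sep}, all stored parameters are at distance at least $r$ from $\hat\theta_j$, with equality on $S_j$. By \eqref{eq:zeta}, the design $\zeta_j$ has the objective value $T(\zeta_j)+r^2$ in \eqref{eq:LP}. To see that this value is optimal, consider
\[
\bar\theta_j:=\big(u_j,\,0,\,-h_j(u_j)/\nu\big).
\]
At this point $\ell_j$ and the auxiliary functions all take the value $h_j(u_j)/\nu$. By \eqref{eq:h}, the functions $\ell_i$ with $i<j$ take smaller values. Therefore
\begin{equation}
\label{eq:dual}
\ell_\xi(\bar\theta_j)\leq\ell_{\zeta_j}(\bar\theta_j)\qquad\text{for all }\xi\in\Xi(\X_j).
\end{equation}
Furthermore, $\|\bar\theta_j-\hat\theta_j\|_1\leq(34+22+52)\delta<r$. So $\bar\theta_j$ lies in the interior of the convex hull of $S_j$. There are thus positive weights $\pi_\theta$, $\theta\in S_j$, with sum one and mean $\bar\theta_j$. Since $T(\xi,\cdot)-T(\zeta_j,\cdot)=\ell_\xi-\ell_{\zeta_j}$ is affine, \eqref{eq:dual} gives
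\[
\sum_{\theta\in S_j}\pi_\theta T(\xi,\theta)\leq\sum_{\theta\in S_j}\pi_\theta T(\zeta_j,\theta)=T(\zeta_j)+r^2
\qquad\text{for all }\xi\in\Xi(\X_j).
\]
Hence the optimal value of \eqref{eq:LP} is $T(\zeta_j)+r^2$. As the weights are positive, every solution $\xi$ of \eqref{eq:LP} satisfies $T(\xi,\theta)=T(\zeta_j)+r^2$ for all $\theta\in S_j$. The affine function $\ell_\xi-\ell_{\zeta_j}$ then vanishes on $S_j$, and therefore everywhere.

So whichever solution is chosen, we have $T(\xi,\cdot)=T(\zeta_j,\cdot)$, and the fit is $\hat\theta_j$. Its gap is at most $1/N\leq\varepsilon$ by part 3, and also $r^2\leq\varepsilon$. Under either rule, DISC-MD stops after this pass. The parameter $\hat\theta_j$ is stored and, by part 3, the point $\ell_{j+1}$ is added. This completes the induction.

\medskip\noindent\textit{5. The error.}
For $n<N/2$ we have $N-2-n\geq N/2-1\geq7N/16$. By \eqref{eq:zeta},
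\[
T^*-T(\xi_n)\geq T(\zeta_{N-2})-T(\zeta_n)\geq\frac{147}{16}\,\delta-2(17\delta)^2\geq9\delta .
\]
Together with \eqref{eq:basic}, this proves the theorem.
\end{proof}

The data $L$, $\mu$, $\rho$ and $\Theta$ of these instances do not depend on $N$. Hence, for $d\geq5$ and any fixed tolerance $\varepsilon>0$, the bound $C/n$ of Theorem~\ref{thm:rate} cannot be replaced by a bound $o(1/n)$ that depends only on these data and on $\varepsilon$.

\section{Conclusion}

The 2-ADAPT-MD algorithm keeps all parameters it has computed, and this makes its inner solutions increasingly accurate without any tightening of the tolerance. Under the curvature bound of \cite{M}, the algorithm therefore converges to the optimal value, and all its accumulation points are T-optimal. With smooth models, a polytope of parameters and quadratic growth, its best iterate converges at the rate $O(1/n)$ on every compact design space. This order is optimal for a fixed inner tolerance and at least five parameters.

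Several questions remain. We do not know the optimal order for $d\leq4$, and our constant $C$ grows exponentially with $d$. The instances in Theorem~\ref{thm:lower} depend on $N$ and start from a specially chosen set of $2d(N-1)$ parameters. They do not exclude faster asymptotic convergence on a fixed instance, or from a small initial set. Finally, our analysis assumes that the least-squares problems are solved globally and without regularization.

\appendix

\section{Quadratic Growth}
\label{app}

We give two sufficient conditions for (M5). The first involves only the T-optimal designs. The second connects (M5) with the curvature bound.

\begin{prop}[Sufficient Conditions for Quadratic Growth]
Assume (M1)--(M4), and let every T-optimal design be regular. Then each of the following conditions implies (M5) for some $\mu,\rho\in(0,1]$.
\begin{itemize}
\item[(a)] The Hessian $\nabla^2_\theta\varphi$ exists and is continuous on $\X\times\Theta$. For every T-optimal design $\xi^*$ with fit $\theta^*$, the matrix $\nabla^2_\theta T(\xi^*,\theta^*)$ is positive definite.
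\item[(b)] The bound \eqref{eq:K} holds with one constant $K>0$ for all $x\in\X$, all designs with $T(\xi)$ sufficiently close to $T^*$, and all their fits. For the fit $\theta^*$ of every T-optimal design, the origin is an interior point of the convex hull of $\{\nabla_\theta\varphi(x,\theta^*):x\in\X\}$.
\end{itemize}
\end{prop}
\begin{proof}
Suppose that (M5) fails for $\mu=\rho=1/k$ and every $k\geq1$. Then there are designs $\zeta_k$ with $T(\zeta_k)\to T^*$, fits $\hat\theta_k$ and parameters $\theta_k'$ such that
\begin{equation}
\label{eq:fail}
\Delta_k:=T(\zeta_k,\theta_k')-T(\zeta_k)<\frac{r_k^2}k,\qquad r_k:=\|\theta_k'-\hat\theta_k\|>0 .
\end{equation}
After passing to a subsequence, $\zeta_k$ converges to a T-optimal design $\xi^*$, and $(\theta_k'-\hat\theta_k)/r_k$ converges to a unit vector $w$. Since $\Delta_k\to0$, both $\hat\theta_k$ and $\theta_k'$ converge to the unique fit $\theta^*$ of $\xi^*$. In particular, $r_k\to0$.

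In case (a) there is $c>0$ such that, for large $k$, all eigenvalues of $\nabla^2_\theta T(\zeta_k,\cdot)$ are at least $2c$ on the segment from $\hat\theta_k$ to $\theta_k'$. The derivative at the minimizer $\hat\theta_k$ along this segment is non-negative. Hence $\Delta_k\geq cr_k^2$, which contradicts \eqref{eq:fail} for large $k$.

In case (b) there is $x\in\X$ with $\ip{\nabla_\theta\varphi(x,\theta^*)}w<0$. So $\varphi(x,\theta_k')\leq\varphi(x,\hat\theta_k)-cr_k$ for some $c>0$ and all large $k$. Evaluating the least-squares objective of the mixture at $\theta_k'$ gives
\[
T((1-\alpha)\zeta_k+\alpha\xi_x)\leq(1-\alpha)\big(T(\zeta_k)+\Delta_k\big)+\alpha\big(\varphi(x,\hat\theta_k)-cr_k\big).
\]
Comparing this with \eqref{eq:K}, we obtain $\Delta_k\geq\alpha cr_k-K\alpha^2$. For large $k$ we may take $\alpha=cr_k/(2K)$. Then $\Delta_k\geq c^2r_k^2/(4K)$, which again contradicts \eqref{eq:fail}.
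\end{proof}

\end{document}
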